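\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\FI}{\mathcal{F}^{\mathrm{I}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ECM}{\widehat{\Sigma}_{n}}
\newcommand{\hS}{\widehat{S}_{n}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Log}{\operatorname{Log}}
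\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Prob}{\operatorname{Pr}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{The price of exact coverage in the inference of principal subspaces in Gaussian PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $n$ iid centered Gaussian vectors in fixed dimension, whose covariance matrix has unknown eigenvalues of known multiplicities. Rabenoro and Pennec built confidence ellipsoids for the flag of principal subspaces, whose coverage tends to the nominal level. We determine how small the coverage error of any region can be made, over-coverage being counted as an error, and at what cost. Regions that are both exact and consistent exist if and only if the multiplicities are pairwise distinct. When an error $e^{-nL}$ is tolerated and randomization is allowed, the least mean volume is asymptotically an integer multiple of that of the ellipsoid, for all but finitely many $L$. This integer increases with $L$, from $1$ to the number of permutations preserving the multiplicities. Its jumps are located by an extremal problem for plurisubharmonic functions. For two eigenspaces of equal dimension and an error measured over all eigenvalues, we solve this problem explicitly.
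\end{abstract}

\section{Introduction}

This article is about the accuracy that a confidence region for the principal subspaces (PS's) can reach in principal component analysis (PCA). The data are $n$ iid copies of a \textit{centered Gaussian} vector of $\R^{d}$, where $d$ is fixed. Its covariance matrix $\Sigma$ has unknown eigenvalues $\lambda_{1}>\dots>\lambda_{r}>0$, with $r\geq 2$. Their multiplicities form a known sequence $\I=(q_{1},\dots,q_{r})$, the \textit{type}. The PS's are the corresponding eigenspaces. Listed in this order, they define a point of the flag manifold $\FI$, for which a confidence region of level $1-\alpha\in(0,1)$ is sought.

The asymptotic inference of a single PS goes back to Anderson \cite{Anderson} and Tyler \cite{Tyler}. In \cite{RP}, Rabenoro and Pennec treat the whole flag at once. They obtain an asymptotically pivotal statistic with a $\chi^{2}$ limit, and hence confidence ellipsoids in $\FI$ whose coverage tends to $1-\alpha$. Other calibrations for eigenspaces rely on resampling \cite{BS,SF}, on Gaussian approximation in high dimension \cite{Loffler}, or on the density of the sample eigenvectors \cite{ShW}. The negative results that we know of concern parameters close to a point where identifiability is lost: see \cite{GH} for a general theorem and \cite{PRV} for Anderson's test with vanishing eigengaps. We ask whether the convergence of the coverage in \cite{RP} can be improved to an \textit{equality}, or else how fast it can be made, while keeping the shape of the ellipsoids. The obstruction that we find is present however large the eigengaps are.

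One may first think of inverting an exact test. The test of a prescribed eigenvector in \cite{Mallows} and Wilks' test of independence \cite{Wilks} have null distributions free of the eigenvalues. However, they only check that the given subspaces are invariant under $\Sigma$, so that they accept flags far from the true one. We show that some of these false flags can be removed at no cost, and that the others cannot. The latter are obtained from the true flag by permuting subspaces of \textit{equal dimension}. We denote by $W$ the group of these permutations.

Our results are as follows. Firstly, if the $q_{i}$ are pairwise distinct, then an explicit region has coverage exactly $1-\alpha$ for all $n\geq d$ and all $\Sigma$ of type $\I$, and it is asymptotically the ellipsoid of \cite{RP}. Otherwise, no exact region is consistent. In all cases, the least expected volume of an exact region, averaged over the true flag, is asymptotically $|W|$ times that of the ellipsoid. For simple eigenvalues, this factor is $d!$.

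Secondly, we require only that the coverage be within $e^{-nL}$ of $1-\alpha$ for every true flag, uniformly over all eigenvalues or over a bounded open convex set of log-eigenvalues. We allow randomized regions. To each $\sigma\in W$ we attach a finite threshold $\Lambda_{\sigma}$, which depends on that set and on the true eigenvalues, assumed to lie in it. For $L>0$ different from these thresholds, we prove that
\begin{equation}\label{staircase}
\frac{\textrm{least mean volume of a region}}{\textrm{volume of the ellipsoid}}
\xrightarrow[n\to\infty]{}\#\left\{\sigma\in W:\Lambda_{\sigma}<L\right\}.
\end{equation}
One sequence of regions, which does not use the true eigenvalues, attains this limit.

Thirdly, we compute the threshold for $\I=(q,q)$, when the error is measured over all eigenvalues. Regions with error at most $e^{-nL}$ that are consistent at $\Sigma$ exist if $L<\Lambda$, and do not exist if $L>\Lambda$, where
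\begin{equation}\label{introFormula}
\Lambda=q\int_{0}^{s}\arctan t\,dt
\qquad\textrm{and $s$ is defined by}\qquad
\frac{4}{\pi}\int_{0}^{s}\frac{\arctan t}{t}\,dt=\log\frac{\lambda_{1}}{\lambda_{2}}.
\end{equation}
This is not the Kullback--Leibler exponent that one might expect. Deleting the permuted flag from an exact region, by a test on the order of the eigenvalues, is limited by Stein's lemma, and $\Lambda$ is more than $\pi^{2}/4$ times that limit. For the other types, we give two-sided bounds on the thresholds. All our lower bounds concern the \textit{two-sided} coverage error. They do not apply to regions that are only required to be conservative (Remark \ref{conservative}).

Our method rests on the fact that the coverage is an analytic function of the eigenvalues, which does not know that they are ordered. Using analyticity to extend the constancy of a power function beyond a null hypothesis is an old idea: see Lehmann \cite{Lehmann}, and \cite{Andrews} for a related limitation of similar tests. The mere inconsistency of exact regions is an instance of it. The quantitative problem is one of stable analytic continuation, as studied in \cite{Trefethen}, and the main work is to show that the resulting bound is attained by actual confidence regions. For this, we combine plurisubharmonic envelopes with H\"ormander's estimates \cite{Hormander}, a technique borrowed from the theory of Bergman kernels \cite{Berman}. The passage from false coverage to volume is that of Pratt \cite{Pratt}.

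In Section \ref{sec2}, we recall the ellipsoids of \cite{RP}. Section \ref{sec3} introduces the thresholds and an exact pivotal statistic. In Section \ref{sec4}, we state the main result, Theorem \ref{main}, evaluate the thresholds in Theorem \ref{values}, and draw the consequences. Section \ref{sec5} lists some remaining questions. The two theorems are proved in the Appendix.

\section{Review of Rabenoro and Pennec's results}\label{sec2}

\subsection{Preliminaries}

A flag $\cP=(P_{1},\dots,P_{r})\in\FI$ is a sequence of orthogonal projectors of ranks $q_{1},\dots,q_{r}$ whose sum is $I_{d}$. A $d\times d$ matrix $M$ is cut into blocks $M^{(i,j)}$ of sizes $q_{i}\times q_{j}$. Let $P_{0}^{i}$ be the projector onto the $i$-th block of coordinates. For $Q\in O(d)$, set $\pi^{\I}(Q):=(QP_{0}^{i}Q')_{i}$.

The skew-symmetric matrices $\Xi$ with zero diagonal blocks are identified with $\R^{\D}$ through their blocks above the diagonal, where $\D:=\sum_{i<j}q_{i}q_{j}$. Near $0$, the map $\Xi\mapsto\pi^{\I}(Qe^{\Xi})$ is a chart of $\FI$. We denote by $\vol$, or $d\cP$, the $O(d)$-invariant measure on $\FI$ whose density in these charts equals $1$ at $\Xi=0$.

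For $x\in\R^{r}$ and $\cP\in\FI$, set
\begin{equation*}
\Sigma(x,\cP):=\sum_{i=1}^{r}\lambda_{i}P_{i}\quad\textrm{with}\quad\lambda_{i}:=e^{x_{i}},
\qquad\textrm{and}\qquad
\cC:=\{x\in\R^{r}:x_{1}>\dots>x_{r}\}.
\end{equation*}
Under $\Prob_{x,\cP}$, the vectors $X_{1},\dots,X_{n}$ are iid $\mathcal{N}(0,\Sigma(x,\cP))$, where $n\geq d$. The statistical model is obtained for $x\in\cC$, in which case $\cP$ is the flag of PS's. We also need the quadratic form
\begin{equation*}
\cI_{x}(\Xi):=\sum_{i<j}\frac{(\lambda_{i}-\lambda_{j})^{2}}{\lambda_{i}\lambda_{j}}\big\|\Xi^{(i,j)}\big\|_{F}^{2}.
\end{equation*}

\subsection{The confidence ellipsoids}

Let $\ECM:=n^{-1}\sum X_{k}X_{k}'$ and let $C_{n}\in O(d)$ be a matrix of its eigenvectors, ranked by decreasing eigenvalues. The sample flag is $\widehat{\cP}_{n}=(\widehat{P}_{i})_{i}:=\pi^{\I}(C_{n})$. Let $\widehat{\lambda}_{i}$ be the mean of the $i$-th block of sample eigenvalues. Let $\widehat{K}^{i}$ be the diagonal matrix equal to $1$ on the $i$-th block, and to $|\widehat{\lambda}_{i}-\widehat{\lambda}_{j}|(\widehat{\lambda}_{i}\widehat{\lambda}_{j})^{-1/2}$ on the $j$-th block for $j\neq i$. For $\cP=\pi^{\I}(Q)$, the statistic of \cite{RP} is
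\begin{equation*}
\hS(\cP):=\frac{n}{4}\sum_{i=1}^{r}\Big\|\widehat{K}^{i}\Log_{P_{0}^{i}}\big(Q'\widehat{P}_{i}Q\big)\widehat{K}^{i}\Big\|_{F}^{2}.
\end{equation*}
Here $\Log$ is the Riemannian Logarithm of the Grassmannian, and $\hS(\cP):=\infty$ if one of these logarithms is undefined.

\begin{theorem}[\cite{RP}]\label{theoRP}
For $x\in\cC$, the distribution of $\hS(\cP)$ under $\Prob_{x,\cP}$ converges to $\chi^{2}_{\D}$.
\end{theorem}

Set $\cE_{n}(c):=\{\cP:\hS(\cP)\leq c\}$ and let $c_{\alpha}$ be the $(1-\alpha)$-quantile of $\chi^{2}_{\D}$. The confidence ellipsoid of \cite{RP} is $\cE_{n}(c_{\alpha})$. By Lemma \ref{sandwich} below, its volume is equivalent in probability to
\begin{equation*}
\omega_{n}(x):=\mathrm{Leb}\left\{\Xi\in\R^{\D}:n\,\cI_{x}(\Xi)\leq c_{\alpha}\right\},
\end{equation*}
which is a constant multiple of $n^{-\D/2}$.

\section{Preliminaries of geometry and potential theory}\label{sec3}

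\subsection{Permuted flags and confidence regions}

Let $W$ be the group of permutations $\sigma$ of $\{1,\dots,r\}$ such that $q_{\sigma(i)}=q_{i}$ for all $i$. For $\sigma\in W$, set $\sigma\cP:=(P_{\sigma(i)})_{i}$ and $\sigma x:=(x_{\sigma(i)})_{i}$. The map $\cP\mapsto\sigma\cP$ is a bijection of $\FI$. It commutes with the action of $O(d)$, so it preserves $\vol$. Moreover,
\begin{equation}\label{relabel}
\Sigma(\sigma x,\sigma\cP)=\Sigma(x,\cP).
\end{equation}

A \textit{region} $R_{n}$ is a subset of $\FI$ which depends on the sample and, possibly, on an independent random variable $U$ uniform on $[0,1]$. The relation $\cP\in R_{n}$ is assumed jointly measurable. Throughout the sequel, $\Theta$ is \textit{either $\cC$ or a non-empty bounded open convex subset of $\cC$}.

\begin{definition}
$(i)$ For $x\in\R^{r}$, set $u_{\cP}(x):=\Prob_{x,\cP}(\cP\in R_{n})-(1-\alpha)$. The coverage error of $R_{n}$ over $\Theta$ is
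\begin{equation*}
\err_{\Theta}(R_{n}):=\sup\left\{|u_{\cP}(x)|:x\in\Theta,\ \cP\in\FI\right\}.
\end{equation*}
The region is exact when $\err_{\cC}(R_{n})=0$.

\noindent
$(ii)$ The mean volume $\Vol_{x}(R_{n})$ is the average of $\E_{x,\cP}[\vol(R_{n})]$ over $\cP$ uniform in $\FI$.

\noindent
$(iii)$ Let $x\in\cC$. The sequence $(R_{n})$ is consistent at $(x,\cP)$ if each neighborhood of $\cP$ contains $R_{n}$ with $\Prob_{x,\cP}$-probability tending to $1$.

\noindent
$(iv)$ Let $W_{0}\subset W$. The sequence $(R_{n})$ has shape $W_{0}$ at $x\in\cC$ if, for all $\cP$ and all $\eta>0$, with $\Prob_{x,\cP}$-probability tending to $1$,
\begin{equation*}
\bigcup_{\sigma\in W_{0}}\sigma\cE_{n}(c_{\alpha}-\eta)\ \subset\ R_{n}\ \subset\ \bigcup_{\sigma\in W_{0}}\sigma\cE_{n}(c_{\alpha}+\eta).
\end{equation*}
\end{definition}

Thus, the shape $\{\mathrm{id}\}$ means that $R_{n}$ is asymptotically the ellipsoid of \cite{RP}, and it implies consistency. A lower bound on $\Vol_{x}$ is also one on the largest expected volume over $\cP$. The regions that we construct are equivariant under $O(d)$, so that their expected volume does not depend on $\cP$.

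\subsection{Holomorphic extension of the coverage}

Define $Y(\cP)\in\R^{r}$ by $Y_{j}(\cP):=\log\big(\tr(P_{j}\ECM)/q_{j}\big)$. For fixed $\cP$, this statistic is complete and sufficient in the full exponential family $(\Prob_{x,\cP})_{x\in\R^{r}}$. The variables $nq_{j}e^{Y_{j}-x_{j}}$ are independent and $\chi^{2}_{nq_{j}}$. So $Y(\cP)-x$ has the density
\begin{equation*}
p_{n}(\xi):=\prod_{j=1}^{r}\frac{a_{j}^{a_{j}}}{\Gamma(a_{j})}\exp\big(a_{j}\xi_{j}-a_{j}e^{\xi_{j}}\big),\qquad a_{j}:=\frac{nq_{j}}{2},
\end{equation*}
which concentrates at $0$ as $n\to\infty$. We write $z=x+\ii y\in\C^{r}$, with the sup norm $|\cdot|$, and we set
\begin{equation*}
\T:=\{z\in\C^{r}:|y|<\pi/2\},\qquad f(t):=-\log\cos t,\qquad \phi(z):=\frac{1}{2}\sum_{j=1}^{r}q_{j}f(y_{j}).
\end{equation*}
For a bounded measurable function $\psi$ on $\R^{r}$, the function
\begin{equation*}
\cL_{n}\psi(z):=\int_{\R^{r}}\psi(\xi)\,p_{n}(\xi-z)\,d\xi
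\end{equation*}
is holomorphic on $\T$, by dominated convergence. At a real point $x$, it equals $\E_{x,\cP}[\psi(Y(\cP))]$.

\begin{lemma}\label{extension}
For any region and any $\cP$, the function $u_{\cP}$ extends holomorphically to $\T$, with $|u_{\cP}|\leq e^{n\phi}$.
\end{lemma}

\begin{proof}
By sufficiency, $u_{\cP}=\cL_{n}\psi$, where $\psi(\xi):=\Prob(\cP\in R_{n}\mid Y(\cP)=\xi)-(1-\alpha)$ does not depend on $x$. Now, $|\psi|\leq1$ and $\int|p_{n}(\xi-z)|\,d\xi=\prod_{j}(\cos y_{j})^{-a_{j}}=e^{n\phi(z)}$.
\end{proof}

\subsection{The thresholds}

\begin{definition}
For $L\in[0,\infty)$, let $\cV_{L}$ be the set of plurisubharmonic (psh) functions $v$ on $\T$ such that $v\leq\phi$ on $\T$ and $v\leq-L$ on $\Theta$. For $g\in\R^{r}$, set
\begin{equation*}
V_{L}(g):=\sup_{v\in\cV_{L}}v(g)
\qquad\textrm{and}\qquad
\Lambda_{\Theta}(g):=\sup\{L\geq0:V_{L}(g)=0\}.
\end{equation*}
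We call $\Lambda_{\Theta}(g)$ the threshold of $g$.
\end{definition}

Since $\phi(g)=0$, we have $V_{L}(g)\leq V_{0}(g)=0$, and $V_{L}(g)$ is non-increasing in $L$. So $V_{L}(g)=0$ for $L<\Lambda_{\Theta}(g)$, and $V_{L}(g)<0$ for $L>\Lambda_{\Theta}(g)$. The thresholds depend neither on $n$ nor on $\alpha$.

If $\err_{\Theta}(R_{n})\leq e^{-nL}$, then by Lemma \ref{extension}, either $u_{\cP}\equiv0$ or $n^{-1}\log|u_{\cP}|\in\cV_{L}$. Therefore,
\begin{equation}\label{key}
\err_{\Theta}(R_{n})\leq e^{-nL}\quad\implies\quad|u_{\cP}(g)|\leq e^{nV_{L}(g)},\qquad g\in\R^{r},\ \cP\in\FI.
\end{equation}
Some values of $u$ outside $\cC$ have a meaning inside the model. Indeed, by (\ref{relabel}),
\begin{equation}\label{ghost}
\Prob_{x,\cP}(\sigma\cP\in R_{n})=1-\alpha+u_{\sigma\cP}(\sigma x),\qquad\sigma\in W.
\end{equation}

\begin{proposition}\label{propThresholds}
The function $\Lambda_{\Theta}$ is finite and continuous on $\R^{r}$. It vanishes on $\Theta$ and is positive outside $\overline{\cC}$.
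\end{proposition}

\begin{proof}
See paragraph \ref{proofThresholds}.
\end{proof}

\subsection{An exact pivotal statistic}\label{subPivot}

For $\cP=\pi^{\I}(Q)$, let $T:=Q'\ECM Q$ and set
\begin{equation*}
A(\cP):=\sum_{i}\log\det T^{(i,i)}-\log\det T,
\qquad
B(\cP):=\sum_{i}\Big(q_{i}\log\frac{\tr T^{(i,i)}}{q_{i}}-\log\det T^{(i,i)}\Big).
\end{equation*}
These are the independence criterion of \cite{Wilks} and a sum of sphericity criteria \cite{Mauchly}. They do not depend on the choice of $Q$, and they are invariant under $W$. By Fischer's inequality, $A\geq0$, with equality iff $T$ is block-diagonal. By the arithmetic-geometric mean inequality, $B\geq0$, with equality iff each $T^{(i,i)}$ is a scalar matrix. We combine them with unequal weights:
\begin{equation*}
Z_{n}(\cP):=nA(\cP)+\sqrt{n}\,B(\cP).
\end{equation*}
The weight $\sqrt{n}$ is large enough to reject invariant subspaces that are not eigenspaces, and small enough to be negligible near the true flag.

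\begin{lemma}\label{pivot}
Under $\Prob_{x,\cP}$, with $x\in\R^{r}$, the statistic $Z_{n}(\cP)$ is independent of $Y(\cP)$. Its distribution is continuous and depends only on $n$ and $\I$.
\end{lemma}

\begin{proof}
Let $\Delta:=\sum\lambda_{i}P_{0}^{i}$. Neither $A$ nor $B$ changes when $T$ is replaced by $n\Delta^{-1/2}T\Delta^{-1/2}$, which is a standard Wishart matrix. Thus $Z_{n}(\cP)$ is a non-constant analytic function of such a matrix, which gives the second claim. The first one follows by Basu's theorem.
\end{proof}

Let $\psi_{n}:\R^{r}\to[-\eta_{n},1]$ be measurable, where $\eta_{n}\geq0$ and $(1-\alpha)(1+\eta_{n})<1$. Let $z_{n}$ be a quantile of order $(1-\alpha)(1+\eta_{n})$ of the distribution in Lemma \ref{pivot}. All our regions are of the form
\begin{equation}\label{defRegion}
R_{n}[\psi_{n}]:=\left\{\cP\in\FI:\ Z_{n}(\cP)\leq z_{n}\ \textrm{ and }\ U\leq\frac{1-\psi_{n}(Y(\cP))}{1+\eta_{n}}\right\}.
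\end{equation}
By Lemma \ref{pivot}, such a region satisfies
\begin{equation}\label{coverageRegion}
u_{\cP}(x)=-(1-\alpha)\,\cL_{n}\psi_{n}(x).
\end{equation}
For $\psi_{n}=0$ and $\eta_{n}=0$, we get the exact, non-randomized region $R_{n}[0]=\{Z_{n}\leq z_{n}\}$.

\section{Optimal confidence regions for the flag of PS's}\label{sec4}

\subsection{Statement of main theorem}

For $L\in(0,\infty]$ and $x\in\Theta$, set
\begin{equation*}
W_{L}(x):=\{\sigma\in W:\Lambda_{\Theta}(\sigma x)<L\}.
\end{equation*}
By Proposition \ref{propThresholds}, this set is $\{\mathrm{id}\}$ for small $L$, and it is $W$ for large $L$. For $L=\infty$, we agree that $e^{-nL}=0$.

\begin{theorem}\label{main}
Let $L\in(0,\infty]$.

\noindent
$(i)$ Let $(R_{n})$ be regions such that $\err_{\Theta}(R_{n})\leq e^{-nL}$ for large $n$. Then, for all $x\in\Theta$, $\cP\in\FI$ and $\sigma\in W_{L}(x)$,
\begin{equation*}
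\Prob_{x,\cP}(\sigma\cP\in R_{n})\xrightarrow[n\to\infty]{}1-\alpha
\qquad\textrm{and}\qquad
\liminf_{n\to\infty}\frac{\Vol_{x}(R_{n})}{\omega_{n}(x)}\geq|W_{L}(x)|.
\end{equation*}

\noindent
$(ii)$ There exist regions $(R_{n})$, depending only on $\I$, $\alpha$, $\Theta$ and $L$, such that $\err_{\Theta}(R_{n})\leq e^{-nL}$ for large $n$ and the following holds. At every $x\in\Theta$ such that $\Lambda_{\Theta}(\sigma x)\neq L$ for all $\sigma\in W$, the sequence $(R_{n})$ has shape $W_{L}(x)$ and
\begin{equation*}
\frac{\Vol_{x}(R_{n})}{\omega_{n}(x)}\xrightarrow[n\to\infty]{}|W_{L}(x)|.
\end{equation*}
For $L=\infty$, one may take $R_{n}=R_{n}[0]$.
\end{theorem}

This is the precise form of (\ref{staircase}), with $\Lambda_{\sigma}=\Lambda_{\Theta}(\sigma x)$.

\subsection{Exact regions}

\begin{corollary}\label{corExact}
$(i)$ If $q_{1},\dots,q_{r}$ are pairwise distinct, then $R_{n}[0]$ is exact for all $n\geq d$, and has shape $\{\mathrm{id}\}$ at every $x\in\cC$.

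\noindent
$(ii)$ For any type, if $\err_{\Theta}(R_{n})=0$, then $\Prob_{x,\cP}(\sigma\cP\in R_{n})=1-\alpha$ for all $x\in\cC$, $\cP\in\FI$ and $\sigma\in W$. So, if two multiplicities are equal, a sequence of such regions is consistent at no point.

\noindent
$(iii)$ At each $x\in\cC$, the infimum of the mean volumes of exact regions is equivalent to $|W|\,\omega_{n}(x)$.
\end{corollary}

\begin{proof}
Parts $(i)$ and $(iii)$ are the case $L=\infty$, $\Theta=\cC$ of Theorem \ref{main}. In $(ii)$, each holomorphic function $u_{\cP}$ vanishes on an open subset of $\R^{r}$, hence everywhere, and (\ref{ghost}) applies.
\end{proof}

For instance, consider the leading axis of a covariance matrix of type $(1,d-1)$. Exact consistent regions for it exist in every dimension $d\geq3$, but not in the plane.

\subsection{Values of the thresholds}

For $\delta>0$, define
\begin{equation}\label{defEll}
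\ell(\delta):=\int_{0}^{s}\arctan t\,dt,\qquad\textrm{where $s>0$ solves}\quad\frac{4}{\pi}\int_{0}^{s}\frac{\arctan t}{t}\,dt=\delta.
\end{equation}
The function $\ell$ is an increasing bijection of $(0,\infty)$. As $\delta\to0$, we have $s\sim\pi\delta/4$ and $\ell(\delta)\sim\pi^{2}\delta^{2}/32$.

\begin{theorem}\label{values}
$(i)$ Let $g\in\R^{r}\setminus\overline{\cC}$ and $\delta:=\max_{j}(g_{j+1}-g_{j})$. Then,
\begin{equation*}
\Big(\min_{j}q_{j}\Big)\,\ell(\delta)\ \leq\ \Lambda_{\cC}(g)\ \leq\ \frac{d}{2}\,\ell\big((r-1)\delta\big).
\end{equation*}

\noindent
$(ii)$ If $\I=(q,q)$, $x\in\cC$ and $\sigma$ is the transposition, then $\Lambda_{\cC}(\sigma x)=q\,\ell\big(\log(\lambda_{1}/\lambda_{2})\big)$.

\noindent
$(iii)$ Let $\I$ be any type with $q_{j}=q_{j+1}=q$, and let $\sigma$ exchange $j$ and $j+1$. Let $x\in\cC$ vary so that $\delta:=x_{j}-x_{j+1}\to0$, while the other gaps $x_{i}-x_{i+1}$ stay bounded away from $0$. Then, $\Lambda_{\cC}(\sigma x)\sim\pi^{2}q\delta^{2}/32$.
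\end{theorem}

Part $(ii)$ and Theorem \ref{main} give the statement around (\ref{introFormula}).

\begin{remark}\label{stein}
Let $\I=(q,q)$ and $\delta=\log(\lambda_{1}/\lambda_{2})$. Suppose that $R_{n}$ is contained in an exact region $R_{n}^{0}$, and that $(R_{n})$ is consistent at $(x,\cP)$. By Corollary \ref{corExact}, the event $\{\sigma\cP\in R_{n}^{0}\setminus R_{n}\}$ has probability tending to $1-\alpha$ under $\Prob_{x,\cP}$. When the true flag is $\sigma\cP$, its probability is at most $\err_{\cC}(R_{n})$. By continuity, the same bound holds under the covariance $\frac{1}{2}(\lambda_{1}+\lambda_{2})I_{d}$. The Kullback--Leibler divergence of $\mathcal{N}(0,\Sigma(x,\cP))$ from this last Gaussian law is $q\log\cosh(\delta/2)$. So Stein's lemma gives
\begin{equation*}
\err_{\cC}(R_{n})\geq\exp\big(-nq\log\cosh(\delta/2)-o(n)\big).
\end{equation*}
Differentiation in $s$ shows that $\int_{0}^{s}\arctan t\,dt\geq\frac{1}{2}\big(\int_{0}^{s}t^{-1}\arctan t\,dt\big)^{2}$. Hence
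\begin{equation*}
\ell(\delta)\geq\frac{\pi^{2}\delta^{2}}{32}>\frac{\pi^{2}}{4}\log\cosh\frac{\delta}{2}.
\end{equation*}
For $\lambda_{1}/\lambda_{2}\approx3.21$, where $s=1$, the two exponents are about $0.439\,q$ and $0.161\,q$. Thus, the optimal regions cannot be obtained by deletion alone. In (\ref{defRegion}), the function $\psi_{n}$ has to take both signs, so that cancellations occur in (\ref{coverageRegion}).
\end{remark}

\subsection{Regions that are consistent everywhere}

We now characterize the rates that are compatible with keeping the ellipsoids of \cite{RP} at all $\Sigma$ of type $\I$.

\begin{corollary}\label{corRates}
Assume that two multiplicities are equal, and let $\varepsilon_{n}\in(0,1)$. The following are equivalent.

\noindent
$(i)$ $n^{-1}\log\varepsilon_{n}\to0$.

\noindent
$(ii)$ Some regions with $\err_{\cC}(R_{n})\leq\varepsilon_{n}$ for large $n$ have shape $\{\mathrm{id}\}$ at every $x\in\cC$.

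\noindent
$(iii)$ Some regions with $\err_{\cC}(R_{n})\leq\varepsilon_{n}$ for large $n$ are consistent at every point of $\cC\times\FI$.
\end{corollary}

\begin{proof}
Assume $(i)$. By Chernoff's bound, there is $c>0$ such that $\int_{|\xi|>b}p_{n}\leq2re^{-cnb^{2}}$ for $0<b\leq1$. Choose $b_{n}\to0$ such that this bound equals $\varepsilon_{n}$, and let $\psi_{n}$ be the indicator of $\{\xi:\max_{j}(\xi_{j+1}-\xi_{j})>2b_{n}\}$. Then $0\leq\cL_{n}\psi_{n}\leq\varepsilon_{n}$ on $\cC$ for large $n$. Also, $\psi_{n}=0$ on $\cC$, and $\psi_{n}\to1$ locally uniformly outside $\overline{\cC}$. So $(ii)$ follows from (\ref{coverageRegion}) and Lemma \ref{shape} below. Clearly, $(ii)$ implies $(iii)$.

If $(i)$ fails, then $\varepsilon_{n}\leq e^{-nL}$ along a subsequence, for some $L>0$. Fix $\sigma\in W\setminus\{\mathrm{id}\}$. By $(i)$ of Theorem \ref{values}, $\Lambda_{\cC}(\sigma x)<L$ for $x\in\cC$ close to $0$. By (\ref{key}) and (\ref{ghost}), $\Prob_{x,\cP}(\sigma\cP\in R_{n})\to1-\alpha$ along this subsequence, so that $(iii)$ fails.
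\end{proof}

\begin{remark}\label{conservative}
Run the construction of this proof with $\varepsilon_{n}=1/n$ and with $\alpha-1/n$ in place of $\alpha$. For large $n$, the coverage is at least $1-\alpha$ on the whole model, and the shape is still $\{\mathrm{id}\}$ everywhere. So the factor in (\ref{staircase}) is the cost of controlling the coverage from both sides.
\end{remark}

\section{Conclusion}\label{sec5}

In the centered Gaussian model of known type, the ellipsoids of \cite{RP} can be made exact, without changing them asymptotically, precisely when the multiplicities are pairwise distinct. Otherwise, every subexponential coverage error can be reached, while any exponential rate forces the region to contain permuted flags for some eigenvalues. Three questions remain.

\smallskip\noindent
$(i)$ Is there a closed form for $\Lambda_{\cC}$ when $r\geq3$?\\
Theorem \ref{main} holds for all types, but Theorem \ref{values} gives only bounds and an equivalent in that case. Our computation uses a conformal map, so it is tied to one complex variable.

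\smallskip\noindent
$(ii)$ What is the least volume when $L$ equals a threshold?\\
By monotonicity in $L$, Theorem \ref{main} places it asymptotically between the two neighboring values, and says no more.

\smallskip\noindent
$(iii)$ Can the regions of Theorem \ref{main} be computed in practice for finite $L$?\\
The region $R_{n}[0]$ and those of Corollary \ref{corRates} need only one quantile, which can be simulated. For finite $L$, our functions $\psi_{n}$ come from an existence theorem.

\section{Appendix: Proofs of Theorems \ref{main} and \ref{values}}

We start with the statistical arguments, which reduce Theorem \ref{main} to Propositions \ref{propThresholds} and \ref{cutoff}. These are proved in paragraphs \ref{proofThresholds} and \ref{proofCutoff}. The proof of Theorem \ref{values}, in paragraph \ref{proofValues}, uses none of the preceding ones. For the two-constants theorem and the extended maximum principle, we refer to \cite{Ransford}.

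\subsection{Local expansions}

Fix $x\in\cC$ and a true flag $\cP^{*}$. Let $\Sigma:=\Sigma(x,\cP^{*})$ and
\begin{equation*}
\cG_{n}(\Sigma):=\big\{\|\ECM-\Sigma\|_{F}\leq n^{-1/2}\log n\big\}.
\end{equation*}
By Bernstein's inequality, the complement of this event has probability $o(n^{-k})$ for every $k$. In this paragraph, we work on $\cG_{n}(\Sigma)$, and the terms $o(\cdot)$ and $O(\cdot)$ are uniform on it. In particular, $\widehat{\cP}_{n}\to\cP^{*}$. Set
\begin{equation*}
\cP_{\Xi}:=\pi^{\I}(C_{n}e^{\Xi})\qquad\textrm{and}\qquad H(\cP):=\tr\big(\Sigma(x,\cP)^{-1}\ECM\big)-\tr\big(\Sigma(x,\widehat{\cP}_{n})^{-1}\ECM\big).
\end{equation*}

\begin{lemma}\label{local}
As $n\to\infty$ and $\Xi\to0$, each of $n^{-1}\hS(\cP_{\Xi})$, $A(\cP_{\Xi})$ and $H(\cP_{\Xi})$ is equal to $(1+o(1))\cI_{x}(\Xi)$. Moreover,
\begin{equation}\label{expansionZ}
Z_{n}(\cP_{\Xi})=(1+o(1))\,n\,\cI_{x}(\Xi)+o(1).
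\end{equation}
\end{lemma}

\begin{proof}
Let $M:=C_{n}'\ECM C_{n}$ and $\Delta:=\sum\lambda_{i}P_{0}^{i}$. The matrix $M$ is diagonal, and $\|M-\Delta\|_{F}\leq n^{-1/2}\log n$ by the Hoffman--Wielandt inequality. The three quantities are smooth functions of $(M,\Xi)$ near $(\Delta,0)$. For each diagonal $M$, they vanish at $\Xi=0$ together with their gradient in $\Xi$. So it is enough to find their quadratic terms when $M=\Delta$.

Firstly, $\Log_{P_{0}^{i}}(e^{-\Xi}P_{0}^{i}e^{\Xi})=[P_{0}^{i},\Xi]+O(\|\Xi\|^{2})$. The non-zero blocks of this commutator are $\Xi^{(i,j)}$ and $-\Xi^{(j,i)}$, for $j\neq i$. So each term of $\cI_{x}$ appears four times in the sum defining $\hS$. Secondly, for $T=e^{-\Xi}\Delta e^{\Xi}$, we have $T^{(i,j)}=(\lambda_{i}-\lambda_{j})\Xi^{(i,j)}+O(\|\Xi\|^{2})$ when $i\neq j$, and $A=\sum_{i<j}\|T^{(i,j)}\|_{F}^{2}/(\lambda_{i}\lambda_{j})+O(\|\Xi\|^{3})$. Thirdly,
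\begin{equation*}
H(\cP_{\Xi})=\sum_{i\neq j}\Big(\frac{\lambda_{i}}{\lambda_{j}}-1\Big)\big\|(e^{\Xi})^{(i,j)}\big\|_{F}^{2}.
\end{equation*}
In all three cases, the quadratic term is $\cI_{x}(\Xi)$.

Finally, $B$ is a smooth non-negative function of $(M,\Xi)$ which vanishes at $(\Delta,0)$. So $B(\cP_{\Xi})=O(\|\Xi\|^{2}+n^{-1}\log^{2}n)$, and (\ref{expansionZ}) follows.
\end{proof}

\begin{lemma}\label{sandwich}
Let $c>\eta>0$. Then, $\cE_{n}(c)$ shrinks to $\cP^{*}$ and $\vol\cE_{n}(c)\sim(c/c_{\alpha})^{\D/2}\omega_{n}(x)$. For large $n$,
\begin{equation*}
\bigcup_{\sigma\in W}\sigma\cE_{n}(c-\eta)\ \subset\ \{Z_{n}\leq c\}\ \subset\ \bigcup_{\sigma\in W}\sigma\cE_{n}(c+\eta).
\end{equation*}
Furthermore, $Z_{n}(\cP^{*})$ and $nH(\cP^{*})$ converge in distribution to $\chi^{2}_{\D}$.
\end{lemma}

\begin{proof}
The diagonal entries of the $\widehat{K}^{i}$ stay bounded away from $0$. So $\cE_{n}(c)$ lies within $O(n^{-1/2})$ of $\widehat{\cP}_{n}$, and Lemma \ref{local} gives its volume.

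If $Z_{n}(\cP)\leq c$, then $A(\cP)+B(\cP)\leq c/\sqrt{n}$. Now, $A+B$ is a continuous function of $(\ECM,\cP)$. At $\ECM=\Sigma$, it vanishes only if $\Sigma$ is a linear combination of $P_{1},\dots,P_{r}$. As $\Sigma$ has $r$ distinct eigenvalues, this means that $\cP=\sigma\cP^{*}$ with $\sigma\in W$. By compactness, $\{Z_{n}\leq c\}$ lies within $o(1)$ of these $|W|$ flags. The inclusions then follow from Lemma \ref{local} and the invariance of $Z_{n}$ under $W$.

The last claim follows from Lemma \ref{local} and Theorem \ref{theoRP}.
\end{proof}

\subsection{Proof of $(i)$ of Theorem \ref{main}}

Let $x\in\Theta$ and $\sigma\in W_{L}(x)$. If $L<\infty$, then $V_{L}(\sigma x)<0$ and (\ref{key}) applies. If $L=\infty$, then each $u_{\cP}$ vanishes on $\Theta$, hence everywhere. In both cases,
\begin{equation}\label{uniformGhost}
\sup_{\cP}|u_{\cP}(\sigma x)|\xrightarrow[n\to\infty]{}0.
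\end{equation}
With (\ref{ghost}), this proves the first claim.

For the volume, let $\Sigma=\Sigma(x,\cP^{*})$ and consider the integrated likelihood ratio
\begin{equation*}
J_{\Sigma}:=\int_{\FI}\frac{d\Prob_{x,\cP}}{d\Prob_{x,\cP^{*}}}\,d\cP=e^{nH(\cP^{*})/2}\int_{\FI}e^{-nH(\cP)/2}\,d\cP.
\end{equation*}
For $\cP\neq\cP^{*}$, the matrix $\Sigma(x,\cP)^{-1}\Sigma$ has determinant $1$ and positive eigenvalues that are not all equal, so its trace exceeds $d$. Thus, on $\cG_{n}(\Sigma)$ and for large $n$, $H$ is bounded below by a positive constant outside any fixed neighborhood of $\cP^{*}$. By Lemma \ref{local}, the last integral is equivalent to $\int e^{-n\cI_{x}(\Xi)/2}d\Xi$. With Lemma \ref{sandwich}, we obtain, under $\Sigma$,
\begin{equation*}
\frac{J_{\Sigma}}{\omega_{n}(x)}\xrightarrow[n\to\infty]{d}J:=\frac{(2\pi)^{\D/2}e^{\|N\|^{2}/2}}{\mathrm{Leb}\{\xi\in\R^{\D}:\|\xi\|^{2}\leq c_{\alpha}\}},\qquad N\sim\mathcal{N}(0,I_{\D}).
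\end{equation*}
By invariance, the distribution of $J_{\Sigma}$ under $\Sigma$ does not depend on $\cP^{*}$.

Let $m$ be the $(1-\alpha)$-quantile of $J$. Then $\E[\min(J,m)]-m\alpha=\E[J;\|N\|^{2}\leq c_{\alpha}]=1$. For any event $F$ and $t\geq0$, we have $t\mathbf{1}_{F}\geq\min(t,m)-m\mathbf{1}_{F^{c}}$. Hence, uniformly in $F$ and $\cP^{*}$,
\begin{equation}\label{NP}
\frac{1}{\omega_{n}(x)}\int_{\FI}\Prob_{x,\cP}(F)\,d\cP=\frac{\E_{\Sigma}[J_{\Sigma}\mathbf{1}_{F}]}{\omega_{n}(x)}\geq1-o(1)-m\,\big|\Prob_{\Sigma}(F)-(1-\alpha)\big|.
\end{equation}

Now fix a flag $\cP_{1}$. For $\sigma\in W_{L}(x)$, set
\begin{equation*}
\Sigma_{\sigma}:=\Sigma(\sigma x,\cP_{1})=\Sigma(x,\sigma^{-1}\cP_{1})\qquad\textrm{and}\qquad F_{\sigma}:=\{\cP_{1}\in R_{n}\}\cap\cG_{n}(\Sigma_{\sigma}).
\end{equation*}
The mutual distances of the $\Sigma_{\sigma}$ are positive and do not depend on $\cP_{1}$, so the $F_{\sigma}$ are disjoint for large $n$. By (\ref{uniformGhost}), $\Prob_{\Sigma_{\sigma}}(F_{\sigma})\to1-\alpha$ uniformly in $\cP_{1}$. We apply (\ref{NP}) to each pair $(\Sigma_{\sigma},F_{\sigma})$ and add up:
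\begin{equation*}
\int_{\FI}\Prob_{x,\cP}(\cP_{1}\in R_{n})\,d\cP\geq\big(|W_{L}(x)|-o(1)\big)\,\omega_{n}(x),\quad\textrm{uniformly in }\cP_{1}.
\end{equation*}
By Fubini's theorem, the average of the left-hand side over $\cP_{1}$ is $\Vol_{x}(R_{n})$. \qed

\subsection{Proof of $(ii)$ of Theorem \ref{main}}

\begin{lemma}\label{shape}
Let $x\in\cC$ and $W_{0}\subset W$. In (\ref{defRegion}), assume that $\eta_{n}\to0$. Assume also that, uniformly on a neighborhood of $\sigma x$, the function $\psi_{n}$ tends to $0$ if $\sigma\in W_{0}$ and to $1$ if $\sigma\in W\setminus W_{0}$. Then, $R_{n}[\psi_{n}]$ has shape $W_{0}$ at $x$, and $\Vol_{x}(R_{n}[\psi_{n}])/\omega_{n}(x)\to|W_{0}|$.
\end{lemma}

\begin{proof}
By Lemma \ref{sandwich}, $z_{n}\to c_{\alpha}$. Fix $\eta\in(0,c_{\alpha})$. On $\cG_{n}(\Sigma)$ and for large $n$, the set $\{Z_{n}\leq z_{n}\}$ lies between the disjoint unions $\bigcup_{\sigma\in W}\sigma\cE_{n}(c_{\alpha}\pm\eta)$. Moreover, $Y=\sigma x+o(1)$ on $\sigma\cE_{n}(c_{\alpha}+\eta)$. So there is a deterministic sequence $\gamma_{n}\to0$ with the following property. If $\gamma_{n}<U<1-\gamma_{n}$, then the second condition in (\ref{defRegion}) holds throughout $\sigma\cE_{n}(c_{\alpha}+\eta)$ for $\sigma\in W_{0}$, and fails throughout it for $\sigma\notin W_{0}$. This gives the shape.

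On that event, the volume lies between $(1+o(1))|W_{0}|(1\pm\eta/c_{\alpha})^{\D/2}\omega_{n}(x)$. The rest of $\cG_{n}(\Sigma)$ contributes $O(\gamma_{n}\omega_{n}(x))$ to the expected volume, and the complement of $\cG_{n}(\Sigma)$ contributes $o(\omega_{n}(x))$. We conclude by letting $\eta\to0$.
\end{proof}

\begin{proposition}\label{cutoff}
Let $0<L<\infty$. There exist $\eta_{n}\to0$ and measurable functions $\psi_{n}:\R^{r}\to[-\eta_{n},1]$ such that:

\noindent
$(i)$ $|\cL_{n}\psi_{n}|\leq e^{-nL}$ on $\Theta$, for large $n$;

\noindent
$(ii)$ locally uniformly, $\psi_{n}\to0$ on $\{\Lambda_{\Theta}<L\}$ and $\psi_{n}\to1$ on $\{\Lambda_{\Theta}>L\}$.
\end{proposition}

\begin{proof}
See paragraph \ref{proofCutoff}.
\end{proof}

The two sets in $(ii)$ are open, by Proposition \ref{propThresholds}. We take $R_{n}:=R_{n}[\psi_{n}]$ with these functions if $L<\infty$, and $R_{n}:=R_{n}[0]$ if $L=\infty$. Then, (\ref{coverageRegion}) and Lemma \ref{shape} prove $(ii)$ of Theorem \ref{main}. \qed

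\subsection{Proof of Proposition \ref{propThresholds}}\label{proofThresholds}

For $G\subset\R^{r}$, let $G^{\rho}$ be the set of points of $\C^{r}$ at distance less than $\rho$ from $G$. Let $\mathbf{e}\in\R^{r}$ be the vector with coordinates $\mathbf{e}_{j}:=1-2(j-1)/(r-1)$.

\begin{lemma}\label{regular}
Let $L>0$ and $M(\rho):=\sup\{v(z):v\in\cV_{L},\ z\in\Theta^{\rho}\}$. Then, $M(\rho)\to-L$ as $\rho\to0$.
\end{lemma}

\begin{proof}
There is $c\in(0,1)$ such that, for all $k\in\Theta$ and $0<\rho\leq1$, the set $\Theta$ contains a cube $k_{1}+[-c\rho,c\rho]^{r}$ with $|k_{1}-k|\leq\rho$. If $\Theta=\cC$, take $k_{1}=k+\rho\mathbf{e}$. If $\Theta$ is bounded, shrink a fixed cube of $\Theta$ towards $k$.

By the two-constants theorem, there is $\theta\in(0,1)$, depending only on $c$, with the following property. A subharmonic function which is $\leq0$ on $\{|w|<3\rho\}$ and $\leq-1$ on $[-c\rho,c\rho]$ is $\leq-\theta$ on $\{|w|\leq2\rho\}$. For $\rho\leq1/2$, we apply this to $v-M(3\rho)$, in each variable in turn, on the polydisc of center $k_{1}$ and radius $3\rho$. The polydisc of radius $2\rho$ contains all points within $\rho$ of $k$. Therefore,
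\begin{equation*}
M(\rho)+L\leq(1-\theta^{r})\big(M(3\rho)+L\big).
\end{equation*}
Now, $M(3/2)<\infty$ since $3/2<\pi/2$, and $M\geq-L$ since the constant $-L$ lies in $\cV_{L}$. The claim follows by iteration.
\end{proof}

The next lemma shows that, at an arbitrarily small cost in $L$, contact with $\phi$ at a real point can be spread to a complex neighborhood.

\begin{lemma}\label{spread}
Let $0<L<L_{1}<\infty$ and $t>0$. There is $\rho\in(0,1)$ with the following property. For each non-empty $G\subset[-t,t]^{r}$ on which $V_{L_{1}}=0$, there is a psh function $\widetilde{v}$ on $\T$, bounded above, such that
\begin{equation*}
\widetilde{v}\leq\phi\ \textrm{ on }\T,\qquad\widetilde{v}=\phi\ \textrm{ on }G^{\rho},\qquad\widetilde{v}\leq-L\ \textrm{ on }\Theta^{\rho}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $\eta\in(0,1)$, to be fixed below. On $[-\pi/2,\pi/2]$, we have the strict inequality $(1-\eta)\cos y<\cos((1-\eta)y)$. So we can choose $\rho\in(0,\eta)$ such that $(1-\eta)(\pi/2+\rho)<\pi/2$ and
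\begin{equation*}
(1-\eta)\cos y\leq\cos\big((1-\eta)(y-\kappa)\big),\qquad|y|\leq\pi/2,\ |\kappa|\leq\rho.
\end{equation*}
This implies that, for $|y|<\pi/2$ and $|\kappa|\leq\rho$,
\begin{equation}\label{bregman}
f\big((1-\eta)(y-\kappa)\big)\leq f(y)-f(\kappa)-f'(\kappa)(y-\kappa).
\end{equation}
Indeed, both sides vanish with their derivative at $y=\kappa$, and their second derivatives are in this order because $f''=\cos^{-2}$.

For $\zeta\in\T$, let $\phi_{\zeta}$ be the affine function of $\Im z$ tangent to $\phi$ at $\zeta$. It is pluriharmonic, and $\phi_{\zeta}\leq\phi$ by convexity. For $v\in\cV_{L_{1}}$, $g\in G$ and $|\zeta-g|<\rho$, set
\begin{equation*}
v_{g,\zeta}(z):=v\big(g+(1-\eta)(z-\zeta)\big)+\phi_{\zeta}(z),\qquad z\in\T.
\end{equation*}
The imaginary part of the argument of $v$ stays in a compact subset of $(-\pi/2,\pi/2)^{r}$. So these functions are psh on $\T$ and uniformly bounded above. By (\ref{bregman}), $v_{g,\zeta}\leq\phi$. Also, $v_{g,\zeta}(\zeta)=v(g)+\phi(\zeta)$, whose supremum over $v$ is $\phi(\zeta)$.

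Fix $k_{0}\in\Theta$. If $|z-k|<\rho$ with $k\in\Theta$, then the argument of $v$ is within $\eta(t+|k_{0}|+2)$ of the point $(1-\eta)k+\eta k_{0}$, which lies in $\Theta$ by convexity. So, on $\Theta^{\rho}$,
\begin{equation*}
v_{g,\zeta}\leq M\big(\eta(t+|k_{0}|+2)\big)+\tfrac{d}{2}f(\eta),
\end{equation*}
where $M$ refers to $L_{1}$. By Lemma \ref{regular}, we can fix $\eta$, independently of $G$, so that this is at most $-L$. The upper semicontinuous regularization $\widetilde{v}$ of the supremum of all the $v_{g,\zeta}$ is psh, and has the required properties.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propThresholds}]
Clearly, $\Lambda_{\Theta}=0$ on $\Theta$. Let $g\notin\Theta$ and $k_{0}\in\Theta$. For $v\in\cV_{L}$, the function $w\mapsto v(g+w(k_{0}-g))$ is subharmonic on a fixed thin strip around $\R$. There it is at most a constant $m_{0}$, and it is $\leq-L$ on a fixed real segment. By the two-constants theorem, $v(g)\leq m_{0}-\theta(m_{0}+L)$, where $m_{0}$ and $\theta>0$ depend neither on $v$ nor on $L$. So $\Lambda_{\Theta}(g)<\infty$.

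By Lemma \ref{spread}, if $g\in[-t,t]^{r}$ and $\Lambda_{\Theta}(g)>L_{1}$, then $\Lambda_{\Theta}\geq L$ at all real points within $\rho$ of $g$, where $\rho$ does not depend on $g$. Since $L<L_{1}$ are arbitrary, this gives both lower and upper semicontinuity.

Finally, $\Lambda_{\Theta}\geq\Lambda_{\cC}$, which is positive outside $\overline{\cC}$ by $(i)$ of Theorem \ref{values}.
\end{proof}

\subsection{Proof of Proposition \ref{cutoff}}\label{proofCutoff}

We first build the holomorphic function $\cL_{n}\psi_{n}$, and then recover $\psi_{n}$ from it. For the first step, we use the following theorem.

\begin{theorem}[H\"ormander \cite{Hormander}]\label{hormander}
Let $\Omega\subset\C^{r}$ be open and pseudoconvex, for instance convex. Let $\Phi$ be such that $\Phi-\sum|z_{j}|^{2}$ is psh on $\Omega$. For every $\bar{\partial}$-closed $(0,1)$-form $\mu$ with $\int|\mu|^{2}e^{-\Phi}<\infty$, there is a function $w$ such that $\bar{\partial}w=\mu$ and $\int|w|^{2}e^{-\Phi}\leq2\int|\mu|^{2}e^{-\Phi}$. Here $|\mu|^{2}$ is the sum of the squared moduli of the coefficients of $\mu$.
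\end{theorem}

For the second step, let $n\geq4$ and set
\begin{equation*}
\|h\|_{n}^{2}:=\int_{\T}|h(z)|^{2}\,e^{-2n\phi(z)}\prod_{j}(\cos y_{j})^{-4}\,dx\,dy=\int_{\T}|h(z)|^{2}\prod_{j}(\cos y_{j})^{2a_{j}-4}\,dx\,dy.
\end{equation*}

\begin{lemma}\label{inversion}
Let $h$ be holomorphic on $\T$, with $\|h\|_{n}<\infty$. Then, there is a continuous function $\psi:\R^{r}\to\C$ such that $\cL_{n}\psi=h$ on $\R^{r}$ and $\sup|\psi|\leq c\,n^{r}\|h\|_{n}$, where $c$ depends only on $\I$.
\end{lemma}

\begin{proof}
By the mean value inequality, the $L^{2}$ norm of $h(\cdot+\ii y)$ is locally bounded in $y$. By the Paley--Wiener theorem for tubes \cite[Ch.~III]{SW}, we may thus write $h(z)=\int_{\R^{r}}\widetilde{h}(\tau)e^{\ii\tau\cdot z}d\tau$. By Plancherel's formula,
\begin{equation*}
\|h\|_{n}^{2}=(2\pi)^{r}\int|\widetilde{h}(\tau)|^{2}\prod_{j}m_{j}(\tau_{j})\,d\tau,
\end{equation*}
where, by Cauchy's beta integral,
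\begin{equation*}
m_{j}(t):=\int_{-\pi/2}^{\pi/2}(\cos y)^{2a_{j}-4}e^{-2ty}\,dy=m_{j}(0)\,\frac{\Gamma(a_{j}-1)^{2}}{|\Gamma(a_{j}-1+\ii t)|^{2}}.
\end{equation*}
The characteristic function of $p_{n}$ is $\widehat{p}_{n}(\tau)=\prod_{j}a_{j}^{-\ii\tau_{j}}\Gamma(a_{j}+\ii\tau_{j})/\Gamma(a_{j})$. Therefore,
\begin{equation*}
|\widehat{p}_{n}(\tau)|^{2}\prod_{j}m_{j}(\tau_{j})=\prod_{j}m_{j}(0)\Big(1+\frac{\tau_{j}^{2}}{(a_{j}-1)^{2}}\Big).
\end{equation*}
Since $m_{j}(0)$ is of order $n^{-1/2}$, the reciprocal of this function has integral $O(n^{3r/2})$. By the Cauchy--Schwarz inequality, $\int|\widetilde{h}/\widehat{p}_{n}|\leq c\,n^{r}\|h\|_{n}$. We set $\psi(\xi):=\int(\widetilde{h}/\widehat{p}_{n})(\tau)e^{\ii\tau\cdot\xi}d\tau$. By Fubini's theorem, $\cL_{n}\psi=h$ on $\R^{r}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{cutoff}]
Fix a non-empty compact set $G\subset\{\Lambda_{\Theta}>L\}$. Until the last part, constants may depend on $G$. By continuity, there is $L_{1}\in(L,\min_{G}\Lambda_{\Theta})$. Let $\widetilde{v}$ and $\rho$ be given by Lemma \ref{spread}. Since $\phi\geq0$, the sets $G^{\rho}$ and $\Theta^{\rho}$ are disjoint. Let $\chi:\T\to[0,1]$ be smooth, compactly supported in $G^{\rho}$, and equal to $1$ on $G^{\rho/2}$.

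\smallskip\noindent
\textit{First part: a smoothed indicator.} Set
\begin{equation*}
\psi_{n,G}(\xi):=\int_{G}p_{n}(\xi-g)\,dg\in[0,1]\qquad\textrm{and}\qquad h_{0}:=\cL_{n}\psi_{n,G}.
\end{equation*}
A gamma integral gives
\begin{equation*}
h_{0}(z)=\int_{G}\prod_{j}\frac{\Gamma(2a_{j})}{4^{a_{j}}\Gamma(a_{j})^{2}}\Big(\cosh\frac{z_{j}-g_{j}}{2}\Big)^{-2a_{j}}dg.
\end{equation*}
We have $\Gamma(2a)\leq\sqrt{a}\,4^{a}\Gamma(a)^{2}$ and $2|\cosh\frac{x+\ii y}{2}|^{2}=\cosh x+\cos y$. Hence
\begin{equation*}
|h_{0}|e^{-n\phi}\leq O(n^{r/2})\,\beta^{n},\qquad\textrm{where}\quad\beta(z):=\max_{g\in G}\prod_{j}\Big(\frac{2\cos y_{j}}{\cosh(x_{j}-g_{j})+\cos y_{j}}\Big)^{q_{j}/2}.
\end{equation*}
Each factor is at most $1$, with equality only if $z_{j}=g_{j}$. The function $\beta$ is continuous on $\overline{\T}$ and tends to $0$ at infinity. So $\beta\leq\beta_{0}$ outside $G^{\rho/2}$, for some $\beta_{0}<1$. Also, $\beta^{8}\prod_{j}(\cos y_{j})^{-4}$ is integrable on $\T$. Since $\widetilde{v}=\phi$ on the support of $\chi$, we deduce that
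\begin{equation}\label{tails}
\|(1-\chi)h_{0}\|_{n}^{2}+\int_{\T}|h_{0}\,\bar{\partial}\chi|^{2}e^{-2n\widetilde{v}}=O\big(n^{r}\beta_{0}^{2n}\big).
\end{equation}

\smallskip\noindent
\textit{Second part: a holomorphic correction.} We apply Theorem \ref{hormander} on $\T$, with $\mu:=\bar{\partial}(\chi h_{0})=h_{0}\bar{\partial}\chi$ and $\Phi:=2n\widetilde{v}+2\sum y_{j}^{2}$. This is allowed, because $2\sum y_{j}^{2}-\sum|z_{j}|^{2}=-\Re\sum z_{j}^{2}$ is pluriharmonic. As $\sum y_{j}^{2}$ is bounded on $\T$, we get a function $w$ such that $h_{1}:=\chi h_{0}-w$ is holomorphic and
\begin{equation}\label{boundW}
\int_{\T}|w|^{2}e^{-2n\widetilde{v}}=O\big(n^{r}\beta_{0}^{2n}\big).
\end{equation}
On $\Theta^{\rho}$, we have $h_{1}=-w$ and $\widetilde{v}\leq-L$. By (\ref{boundW}) and the mean value inequality on polydiscs of radius $\rho$,
\begin{equation}\label{smallOnTheta}
\sup_{\Theta}|h_{1}|=O\big(n^{r/2}\beta_{0}^{n}\big)\,e^{-nL}.
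\end{equation}

\smallskip\noindent
\textit{Third part: return to a bounded function.} Since $\prod_{j}(\cos y_{j})^{-4}\leq e^{8\phi}$, the weight in $\|\cdot\|_{n}$ is at most
\begin{equation*}
e^{-(2n-8)\phi}\leq e^{-(2n-8)\widetilde{v}}\leq e^{8\sup\widetilde{v}}\,e^{-2n\widetilde{v}}.
\end{equation*}
Now, $h_{1}-h_{0}=-(1-\chi)h_{0}-w$. So (\ref{tails}) and (\ref{boundW}) give $\|h_{1}-h_{0}\|_{n}=O(n^{r/2}\beta_{0}^{n})$. By Lemma \ref{inversion}, $h_{1}-h_{0}=\cL_{n}\psi$ on $\R^{r}$, for a function $\psi$ whose sup norm tends to $0$. Set $\psi_{n,G}^{*}:=\psi_{n,G}+\Re\psi$, so that $\cL_{n}\psi_{n,G}^{*}=\Re h_{1}$ on $\R^{r}$. With (\ref{smallOnTheta}), we have proved that
\begin{equation}\label{forFixedG}
\sup_{\R^{r}}|\psi_{n,G}^{*}-\psi_{n,G}|\xrightarrow[n\to\infty]{}0
\qquad\textrm{and}\qquad
\sup_{\Theta}|\cL_{n}\psi_{n,G}^{*}|\leq e^{-nL}\ \textrm{ for large }n.
\end{equation}

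\smallskip\noindent
\textit{Last part: exhaustion.} The sets $G_{k}:=\{g:|g|\leq k,\ \Lambda_{\Theta}(g)\geq L+1/k\}$ are compact. They are non-empty for large $k$, because $\Lambda_{\Theta}\geq\Lambda_{\cC}$ is unbounded by $(i)$ of Theorem \ref{values}. Let $k(n)\to\infty$ slowly enough for (\ref{forFixedG}) to hold with $G=G_{k(n)}$. Each compact subset of $\{\Lambda_{\Theta}>L\}$ has a neighborhood contained in $G_{k}$ for all large $k$. Each compact subset of $\{\Lambda_{\Theta}<L\}$ has a neighborhood disjoint from all the $G_{k}$. Since $p_{n}$ concentrates at $0$, the functions $\psi_{n,G_{k(n)}}$ satisfy $(ii)$, and so do the functions $\psi_{n,G_{k(n)}}^{*}$. The latter take values in $[-o(1),1+o(1)]$. We obtain $\psi_{n}$ by dividing each of them by the larger of $1$ and its supremum.
\end{proof}

\subsection{Proof of Theorem \ref{values}}\label{proofValues}

In one variable, the extremal problem is an obstacle problem. We solve it by the classical hodograph method, in which the gradient of the solution is taken as a conformal coordinate. Let $\mathbb{S}:=\{z=x+\ii y\in\C:|y|<\pi/2\}$, and regard $f(y)$ as a function on $\mathbb{S}$.

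\begin{lemma}\label{obstacle}
Let $b>0$, and let $s$ and $\ell:=\ell(2b)$ be given by (\ref{defEll}) with $\delta=2b$.

\noindent
$(i)$ There is a subharmonic function $V\leq f$ on $\mathbb{S}$ such that $V=-\ell$ on $[0,\infty)$ and $V(-b)=0$.

\noindent
$(ii)$ Let $R\in(0,\infty]$, and let $v\leq f$ be subharmonic on $\mathbb{S}$, with $v\leq-\ell$ on $(0,R)$. Then,
\begin{equation*}
v(-t)\leq-\tfrac{1}{2}(b-t)^{2}+\ell\,e^{-R/s},\qquad0<t<b.
\end{equation*}
\end{lemma}

\begin{proof}
\textit{First part: a conformal map.} For $\Im w<0$, set
\begin{equation*}
\Psi(w):=\frac{1}{\pi}\int_{-s}^{s}\frac{\arctan t}{w-t}\,dt=\frac{2}{\pi}\int_{0}^{s}\frac{t\arctan t}{w^{2}-t^{2}}\,dt.
\end{equation*}
On the quadrant $\{\Re w>0,\ \Im w<0\}$, we have $\Im\Psi>0$. The function $\Psi$ extends continuously to the closed quadrant, except at $w=s$, where $\Re\Psi\to+\infty$. At infinity, it is equivalent to a positive multiple of $w^{-2}$. Its boundary values are as follows.
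\begin{itemize}
\item On $[0,s)$, we have $\Psi(0)=-b$ and, by Plemelj's formula, $\Im\Psi(w)=\arctan w$.
\item On $(s,\infty)$, $\Psi$ is real and decreases from $+\infty$ to $0$.
\item For $\tau\in(0,\infty)$, $\Psi(-\ii\tau)$ is real and increases from $-b$ to $0$.
\end{itemize}
Thus $1/(\Psi+\ii)$ is continuous on the closure of the quadrant in the Riemann sphere, and injective on its boundary. By the argument principle, $\Psi$ maps the quadrant conformally onto the upper half of
\begin{equation*}
\cO:=\{x+\ii y:\ |y|<\arctan s,\ x>\Re\Psi(\tan y)\},
\end{equation*}
and homeomorphically up to the boundary. Since $\Psi(-\overline{w})=\overline{\Psi(w)}$, it maps the lower half-plane conformally onto $\cO_{0}:=\cO\setminus[0,\infty)$. Moreover, $\Psi$ continues analytically across $(-s,s)$, where $\Im\Psi'=(1+w^{2})^{-1}\neq0$. So $\partial\cO$ is a smooth curve, and the inverse map $w(z)$ is smooth up to it, with $w(z)=\tan y$ on $\partial\cO$.

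\smallskip\noindent
\textit{Second part: proof of $(i)$.} Set
\begin{equation*}
V(z):=\Im\int_{-b}^{z}w(\zeta)\,d\zeta\quad\textrm{on }\cO_{0},\qquad V:=f\quad\textrm{on }\mathbb{S}\setminus\cO.
\end{equation*}
On $\cO_{0}$, the function $V$ is harmonic, with $\partial_{x}V=\Im w<0$ and $\partial_{y}V=\Re w$. Along $\partial\cO$, its gradient is $(0,\tan y)=\nabla f$, and $V(-b)=0=f(0)$. So the two definitions agree to first order on $\partial\cO$. As $f$ is convex, $V$ is $C^{1}$ and subharmonic on $\mathbb{S}\setminus[0,\infty)$. Since $\partial_{x}V<0$ on $\cO_{0}$, we have $V\leq f$.

Near $0$, we have $w(z)=O(|z|^{-1/2})$. On both sides of $(0,\infty)$, $w$ is real, so $\partial_{x}V=0$. Hence $V$ extends continuously to $[0,\infty)$, with the constant value
\begin{equation*}
-\int_{0}^{\infty}\tau\,d\Psi(-\ii\tau)=\int_{0}^{\infty}\Psi(-\ii\tau)\,d\tau=-\frac{2}{\pi}\int_{0}^{s}\int_{0}^{\infty}\frac{t\arctan t}{\tau^{2}+t^{2}}\,d\tau\,dt=-\ell.
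\end{equation*}
Now, $V$ is non-increasing on $\R$, and $\partial_{y}V$ has the sign of $y$. So $V\geq-\ell$ on $\mathbb{S}$, and the sub-mean inequality also holds at the points of $[0,\infty)$. This proves $(i)$.

\smallskip\noindent
\textit{Third part: proof of $(ii)$.} Let $h(z):=\Re e^{(z-R)/s}$, with $h:=0$ if $R=\infty$. This harmonic function is non-negative on $\overline{\cO}$, where $|y|<s$, and it is at least $1$ on $[R,\infty)$. The function $v-V-\ell h$ is subharmonic and bounded above on $\cO_{0}$. Its upper limit is $\leq0$ at each boundary point, except possibly at $0$ and $\infty$. By the extended maximum principle, it is $\leq0$ on $\cO_{0}$. So $v(-t)\leq V(-t)+\ell e^{-R/s}$.

Finally, at the real point $x=\Psi(-\ii\tau)\in(-b,0)$,
\begin{equation*}
x+b=\frac{2}{\pi}\int_{0}^{s}\frac{\arctan t}{t}\,\frac{\tau^{2}}{\tau^{2}+t^{2}}\,dt\leq\tau=-\partial_{x}V(x).
\end{equation*}
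Integrating from $-b$ gives $V(-t)\leq-\frac{1}{2}(b-t)^{2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{values}]
Here $\Theta=\cC$.

\smallskip\noindent
$(i)$ Let $j$ be such that $g_{j+1}-g_{j}=\delta$, and let $q:=\min(q_{j},q_{j+1})$. Take $V$ from Lemma \ref{obstacle} with $b=\delta/2$, and set $v(z):=qV\big((z_{j}-z_{j+1})/2\big)$. This function is psh on $\T$. Since $f$ is even and convex, $v\leq\frac{q}{2}(f(y_{j})+f(y_{j+1}))\leq\phi$. Also, $v=-q\ell(\delta)$ on $\cC$ and $v(g)=0$. Thus,
\begin{equation}\label{pairBound}
\Lambda_{\cC}(g)\geq\min(q_{j},q_{j+1})\,\ell(\delta).
\end{equation}

For the upper bound, recall that $\mathbf{e}_{j}=1-2(j-1)/(r-1)$, and set $t:=(r-1)\delta/2$. Then $g+(t+w)\mathbf{e}\in\cC$ for all $w>0$. Let $b>t$, $L:=\frac{d}{2}\ell(2b)$ and $v\in\cV_{L}$. Since $|\mathbf{e}|=1$, the function $w\mapsto\frac{2}{d}v(g+(t+w)\mathbf{e})$ satisfies the assumptions of $(ii)$ of Lemma \ref{obstacle}, with $R=\infty$. So $V_{L}(g)\leq-\frac{d}{4}(b-t)^{2}<0$, and $\Lambda_{\cC}(g)\leq L$. We conclude by letting $b$ decrease to $t$.

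\smallskip\noindent
$(ii)$ For $\I=(q,q)$, the two bounds in $(i)$ coincide.

\smallskip\noindent
$(iii)$ By (\ref{pairBound}), $\Lambda_{\cC}(\sigma x)\geq q\ell(\delta)$. Let $R>0$ be a lower bound for the other gaps, and let $\nu:=(x-\sigma x)/\delta$. The coordinates of $\nu$ are $1$ at $j$, $-1$ at $j+1$ and $0$ elsewhere. Consider the complex line $z(w):=\frac{1}{2}(x+\sigma x)+w\nu$. We have $\phi(z(w))=qf(\Im w)$, $z(-\delta/2)=\sigma x$, and $z(w)\in\cC$ for $0<w<R$.

Fix $\eta>0$, and let $b:=(1+\eta)\delta/2$ and $L:=q\ell(2b)$. For each $v\in\cV_{L}$, we apply $(ii)$ of Lemma \ref{obstacle} to $q^{-1}v(z(\cdot))$. This gives
\begin{equation*}
q^{-1}V_{L}(\sigma x)\leq-\frac{\eta^{2}\delta^{2}}{8}+\ell(2b)\,e^{-R/s}.
\end{equation*}
Since $s=O(\delta)$ and $\ell(2b)=O(\delta^{2})$, the right-hand side is negative for small $\delta$. For such $\delta$, we have $q\ell(\delta)\leq\Lambda_{\cC}(\sigma x)\leq q\ell((1+\eta)\delta)$. As $\ell(\delta)\sim\pi^{2}\delta^{2}/32$ and $\eta$ is arbitrary, $(iii)$ follows.
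\end{proof}

\end{document}
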